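# Sufficient Conditions for Optimality without Regular Synthesis: Piecewise Analytic Extremals of Analytic Problems

Claude

*Autonomous unpublished manuscript*

Boltyanski's theorem on regular synthesis, and its extension by Piccoli and Sussmann, show that a family of Pontryagin extremals with continuous cost is optimal if it depends regularly on the initial point. We remove the regularity requirement for Lagrange, Mayer, and Bolza problems with analytic data and subanalytic control set, provided each extremal control consists of finitely many analytic pieces. If the controllability region is open and the target is closed in it, then *every* choice of such extremals with continuous cost is optimal. If the chosen extremals are normal, then, with no assumption on the region or the cost, a competitor gains at most the sum of the downward jumps of the cost along its path. The first statement fails for $C^\infty$ data and controls, and for polynomial data when switchings accumulate at one moment.

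*Keywords:* Maximum principle; Regular synthesis; Bellman inequality; Hilbert invariant integral; Subanalytic sets

*AMS Math. Classification Index:* Primary: 49K15; Secondary: 49L20, 32B20

## 1. FAMILIES OF EXTREMALS FOR THE PROBLEM IN BOLZA FORM

Let $\Omega\subset R^n$ be open and $U\subset R^r$. We study the system

$$\dot x=f(x,u),\qquad x\in\Omega,\quad u\in U, \tag{1}$$

with free time, a terminal set $M\subset\Omega$, and the performance index

$$J=g(x(t_1))+\int_{t_0}^{t_1}f^0(x(t),u(t))\,dt. \tag{2}$$

The Lagrange and Mayer problems are the cases $g=0$ and $f^0=0$. Throughout, $f$, $f^0$ and their first derivatives in $x$ are continuous on $\Omega\times U$. The set $M$ is given as a countable union of $C^1$ submanifolds $M_i$, on each of which $g$ is $C^1$. Submanifolds are embedded but need not be closed, and "countable" includes "finite".

A solution of (1) is an *admissible process* if its control is measurable with values in a compact subset of $U$. It is a *transfer* if $t_0<t_1$, $x(t_1)\in M$, and $x(t)\notin M$ for $t<t_1$. The *controllability region* $G$ consists of $M$ and the initial points of all transfers. A transfer is *optimal* if it minimizes (2) among the transfers from the same point.

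Put $H=\psi_0f^0(x,u)+\psi f(x,u)$, where $\psi$ is a row vector. A transfer is an *extremal* if there are $\psi_0\in\{0,-1\}$ and an absolutely continuous $\psi(t)$, not both zero, such that almost everywhere

$$\dot\psi=-H_x,\qquad H(\psi(t),x(t),u(t))=\max_{v\in U}H(\psi(t),x(t),v)=0, \tag{3}$$

and, for some $M_i$ containing $x(t_1)$,

$$\psi(t_1)=\psi_0\,dg\quad\text{on }T_{x(t_1)}M_i. \tag{4}$$

The extremal, taken with this multiplier, is *normal* if $\psi_0=-1$.

A *selection* (a presynthesis, in the language of [17]) assigns one transfer to each point of $G\setminus M$. Its *cost* $W:G\to R$ is the value of (2) on the selected transfer, with $W=g$ on $M$. We ask when a selection of extremals is optimal.

Boltyanski answered this for time-optimality in [4], and for the three problems above in [5, Theorems 6–8]. Besides the Maximum Principle (his condition (E)) and continuity of the cost (condition (F)), he requires a *regular synthesis* (conditions (A)–(D)). This is a decomposition of the open set $G$ into cells, with a smooth feedback on the cells and transversal passage from one cell to the next. Such syntheses are hard to construct; the existence theorems of Brunovský [6] and Sussmann [20] concern linear and planar analytic systems.

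The closest earlier result is due to Piccoli and Sussmann [17]. They replace the cells by a weak differentiability of the selected processes with respect to the initial point, outside a thin set. They also weaken (F), and their theorem covers Fuller's problem. The field theories of [16, 19, 21] and the recent local theorem of [1] likewise use regularly parametrized families of extremals.

We show that if the data are analytic, or more generally subanalytic, and *each extremal separately* is subanalytic in time, then nothing need be assumed about the dependence on the initial point (Theorems 3 and 4 and the Corollary). The selection may be nonmeasurable. Singular arcs and tangential switchings are allowed, and no uniform bound is imposed on the number of pieces or on radii of convergence. For merely smooth data, and for chattering extremals, we retain the classical differentiability hypothesis on the cost. Examples 2 and 3 show that some extra hypothesis is needed in both cases.

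## 2. DYNAMIC PROGRAMMING ON COUNTABLY MANY SETS

In this section $W$ is the cost of an arbitrary selection.

**DEFINITION 1** A set is *thin* if it lies in a countable union of $C^1$ submanifolds of $R^n$ of dimension less than $n$. A set $A\subset G$ is a *Bellman set* if for each $x\in A$ there is a covector $p$ such that

$$W(y)=W(x)-p(y-x)+o(|y-x|)\quad\text{as }y\to x,\ y\in A, \tag{5}$$

$$p f(x,u)\le f^0(x,u)\quad\text{for all }u\in U. \tag{6}$$

For an admissible trajectory $x(t)\in G$, $a\le t\le b$, the *sum of the downward jumps* of $W$ is

$$D=\sum_{a<t\le b}\Big[\liminf_{s\uparrow t}W(x(s))-W(x(t))\Big]^+ +\sum_{a\le t<b}\Big[W(x(t))-\liminf_{s\downarrow t}W(x(s))\Big]^+ .$$

It may be infinite. The next proof adapts the level-crossing argument of Zygmund's monotonicity lemma (see [18]).

**MAIN LEMMA** *Let $A_1,A_2,\dots$ be Bellman sets, and let an admissible trajectory $x(t)\in G$, $a\le t\le b$, lie in their union for all but countably many $t$. Then*

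$$W(x(a))\le W(x(b))+\int_a^b f^0(x(t),u(t))\,dt+D .$$

*Proof* Put $\varphi(t)=W(x(t))+\int_a^tf^0\,d\tau$. We may assume $D<\infty$ and $\varphi(a)>\varphi(b)$. For $\varphi(b)<c<\varphi(a)$ let $t_c=\inf\{t:\varphi(t)\le c\}$.

If $\varphi(t_c)<c$, then $t_c>a$ and $c\le\liminf_{s\uparrow t_c}\varphi(s)$. If $\varphi(t_c)>c$, then $t_c<b$ and $c\ge\liminf_{s\downarrow t_c}\varphi(s)$. So the levels of these two kinds are covered by countably many intervals of total length at most $D$. The remaining levels form the set $\varphi(T)$, where $T=\{t_c:\varphi(t_c)=c\}$, and $\varphi$ is strictly decreasing on $T$. It suffices to show that $\varphi(T_j)$ has measure zero, where $T_j=\{t\in T:x(t)\in A_j\}$.

Fix $t\in T_j$ and let $p$ correspond to $x(t)$. The trajectory is Lipschitz, so (5) gives, for $s\in T_j$,

$$\varphi(s)-\varphi(t)=\int_t^s(f^0-pf)(x(\tau),u(\tau))\,d\tau+o(|s-t|).$$

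By (6) and uniform continuity, the integrand is at least $-o(1)$ as $s\to t$. Since $\varphi$ decreases on $T_j$, it follows that $\varphi(s)-\varphi(t)=o(|s-t|)$ on $T_j$.

Given $\varepsilon>0$, let $T_{jk}$ be the set of $t\in T_j$ such that $|\varphi(s)-\varphi(t)|\le\varepsilon|s-t|$ for all $s\in T_j$ with $|s-t|\le1/k$. Dividing $[a,b]$ into short segments, we see that $\varphi(T_{jk})$ has outer measure at most $\varepsilon(b-a)$. These sets increase to $\varphi(T_j)$, which therefore obeys the same bound. ■

We shall use the following versions of the weak continuity conditions of [17]; see also [9].

(F1) $W$ is lower semicontinuous on $G\setminus M$.

(F2) For $x\in G\setminus M$ and $\varepsilon>0$, the set $\{y\in G:|y-x|<\varepsilon,\ W(y)<W(x)+\varepsilon\}$ is not of Lebesgue measure zero.

(F3) Along every transfer, $\liminf_{s\uparrow t}W(x(s))\le W(x(t))$ for $t_0<t\le t_1$.

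All three hold if $G$ is open and $W$ is continuous on $G$.

**THEOREM 1** (i) *If the selection is optimal, then $D=0$ along every transfer.*

(ii) *If $G\setminus M$ is covered by countably many Bellman sets, then every transfer satisfies $W(x(t_0))\le J+D$.*

(iii) *Let $M$ be closed in $G$, let* (F1) *and* (F2) *hold, and let $G\setminus M$ be covered by a thin set $Q$ and countably many Bellman sets. Then the selection is optimal if and only if* (F3) *holds.*

*Proof* If the selection is optimal, concatenation shows that $W(x(t))+\int_{t_0}^tf^0\,d\tau$ is nondecreasing along every transfer. This gives (i) and the necessity of (F3). Part (ii) follows from the Main Lemma.

For sufficiency in (iii) we use the perturbation argument of [4, 9, 17]. Let $x(t)$, $a\le t\le b$, be an admissible trajectory in $G\setminus M$. We claim that

$$W(x(a))\le W(x(b))+\int_a^bf^0\,dt. \tag{7}$$

The trajectory is at positive distance from $M$. Hence any uniformly close admissible trajectory that ends in $G$ is the beginning of a transfer. It lies in $G\setminus M$, and $D=0$ along it by (F1) and (F3).

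First let the control be constant, with flow $\Phi_t$, and put $x_y(t)=\Phi_{t-b}(y)$. If $S$ is one of the manifolds covering $Q$, then $(t,z)\mapsto\Phi_{b-t}(z)$, $z\in S$, is a $C^1$ map on a manifold of dimension at most $n$. By Sard's theorem almost every $y$ is a regular value, and so has countable preimage. Thus for almost every $y$ near $x(b)$, the trajectory $x_y$ meets $Q$ at countably many moments. If also $y\in G$, the Main Lemma gives (7) for $x_y$. By (F2) we can let such points $y$ tend to $x(b)$ with $\limsup W(y)\le W(x(b))$. Applying (F1) at $x(a)$ yields (7).

By addition, (7) holds for step controls. An admissible control is the almost everywhere limit of step controls with values in the same compact set. The corresponding solutions ending at $x(b)$ converge uniformly, and the integrals converge. So (F1) gives (7) in general.

Finally, apply (7) to a transfer with $a=t_0$, and let $b\uparrow t_1$. Condition (F3) gives $W(x(t_0))\le J$. ■

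## 3. THE INVARIANT INTEGRAL FOR ANALYTIC ARCS

To produce Bellman sets we need Hilbert's relation $dJ=-\psi\,dx$. It is classical along a smooth family of extremals, and it underlies the theory of graph selectors for a given Lagrangian manifold (see [15]). Here no family is given. The maximum condition need not determine the control, so the extremals through one point may depend on arbitrary functions.

Sard's theorem can fail in infinite dimension [11], even for smooth endpoint maps [14]. For Carnot groups, Lerario, Rizzi and Tiberio [13] recover it on piecewise analytic controls with a sufficiently large radius of convergence, using quantitative approximation. We proceed differently: we deform each arc, keeping its ends and its integral, into one of countably many finite-dimensional families. The division used for this is modelled on the formal arc theorem of Grinberg, Kazhdan and Drinfeld [8, 10]. Kernels of the symplectic form on strata were used to study abnormal curves in [2].

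In this section manifolds, maps and forms are real analytic. A subset of a manifold is *integral* for a 1-form $\beta$ if it lies in a countable union of submanifolds on which $\beta$ pulls back to zero.

**LEMMA 1** *Let $\chi:X\to X'$ be a map of manifolds.*

(a) *The common zero set of any family of analytic functions on $X$ is a countable union of submanifolds.*

(b) *$X$ is a countable union of submanifolds, each mapped by $\chi$ submersively, with connected fibres, onto a submanifold of $X'$.*

(c) *A set $E\subset X$ is integral for $\chi^*\beta$ if and only if $\chi(E)$ is integral for $\beta$.*

(d) *A set integral for $\beta_1$ and for $\beta_2$ is integral for $\beta_1\pm\beta_2$.*

*Proof* We prove (a) and (b) by induction on $\dim X$, working in connected charts. If some function $\phi$ of the family is not identically zero, its zeros lie on the hypersurfaces $\{\partial^\nu\phi=0,\ d\partial^\nu\phi\ne0\}$, where $\nu$ runs over multi-indices. Restricting the family to these gives (a). For (b), apply the rank theorem where the rank of $\chi$ is maximal. By (a), the complement is a countable union of submanifolds of smaller dimension.

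The "only if" part of (c) follows from (b). The preimage of a submanifold and the intersection of two submanifolds are, near each of their points, zero sets. So (a) gives the rest of (c), and (d). ■

Let $P\subset C^N$ be an open polydisc with real centre. Let $\mathcal O$ be the ring of functions holomorphic on $P$ and real on $P_R=P\cap R^N$. Fix $\hat H\in\mathcal O$ and a 1-form $\alpha$ with coefficients in $\mathcal O$, and put $\omega=d\alpha$. A *characteristic* is a holomorphic map $\gamma:\{|s|<2\}\to P$, real for real $s$, such that for $0\le s\le1$

$$\hat H(\gamma(s))=0,\qquad \omega(\gamma'(s),\cdot)\ \text{is a multiple of }d\hat H(\gamma(s)). \tag{8}$$

For an arc $\gamma$ defined on $[0,1]$ write $e(\gamma)=(\gamma(0),\gamma(1),\int_0^1\alpha(\gamma')\,ds)$. On $P_R\times P_R\times R$, with coordinates $(y^-,y^+,z)$, put

$$\beta=dz-\alpha(y^+)+\alpha(y^-).$$

**LEMMA 2** *The set of points $e(\gamma)$, where $\gamma$ runs over all characteristics, is integral for $\beta$.*

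*Proof* Give the set $\mathcal C$ of characteristics the topology of locally uniform convergence, which has a countable base. Call $E\subset\mathcal C$ *good* if $e(E)$ is integral for $\beta$. We shall prove:

(∗) Every nonempty $E\subset\mathcal C$ has a nonempty, relatively open, good subset.

This suffices. The union $\mathcal G$ of all open good subsets of $\mathcal C$ is a countable union of them, so it is good. If $\mathcal G\neq\mathcal C$, then (∗) for $\mathcal C\setminus\mathcal G$ produces a larger open good set, which is impossible.

*Step 1. A differential system for the arcs.* Choose a nonempty relatively open $E_1\subset E$ and functions $h=(h_1,\dots,h_k)$ in $\mathcal O$ that vanish along all arcs of $E_1$ and have independent differentials at some point $\gamma(s)$ with $\gamma\in E_1$, $0<s<1$. Make this choice with $k\ge0$ as large as possible. Among these points of independence choose $y_*=\gamma_0(s_0)$ at which the rank $m$ of $\omega$ on $\ker dh$ is largest. Let $I\subset\mathcal O$ be the ideal of functions vanishing along all arcs of $E_1$.

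Number the coordinates so that $\Delta=\det\partial h/\partial(y_1,\dots,y_k)$ is nonzero at $y_*$. Define vector fields $V_j$, $k<j\le N$, by

$$V_j\phi=\det\frac{\partial(h_1,\dots,h_k,\phi)}{\partial(y_1,\dots,y_k,y_j)} .$$

They annihilate $h$, form a basis of $\ker dh$ where $\Delta\ne0$, and vanish where the $dh_i$ are dependent. Maximality of $k$ and the identity theorem give $V_jI\subset I$.

Let $\Sigma$ be a small connected open neighbourhood of $y_*$ in $\{y\in P_R:h(y)=0\}$; it is a manifold. All iterated $V$-derivatives of any $\phi\in I$ vanish at $y_*$, so $\phi=0$ on $\Sigma$. By the choice of $m$, the minors of order $m+1$ of the matrix $(\omega(V_i,V_j))$ belong to $I$. After shrinking $\Sigma$, the closed form $\omega|_\Sigma$ therefore has constant rank $m$. Its kernel $K$ is involutive, and we may assume $K=\ker d\kappa$ for a submersion $\kappa:\Sigma\to R^m$.

Choose $m$ rows of that matrix which are independent at $y_*$. The corresponding forms $\omega(V_i,\cdot)$, together with $dh_1,\dots,dh_k$, are the rows of a $q\times N$ matrix $B(y)$ over $\mathcal O$, where $q=k+m$. Shrinking $\Sigma$ again, $B$ has rank $q$ and kernel $K$ on $\Sigma$. Since $\hat H\in I$, we have $V_i\hat H\in I$. So (8) gives $B(\gamma)\gamma'\equiv0$ for $\gamma\in E_1$.

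Call an analytic arc $\gamma:[0,1]\to P_R$ *adapted* if

$$\gamma(s_0)\in\Sigma,\qquad h(\gamma)\equiv0,\qquad B(\gamma)\gamma'\equiv0. \tag{9}$$

By analytic continuation, this holds exactly when $\gamma(s)$ stays in one fibre of $\kappa$ for $s$ near $s_0$. All arcs of $E_1$ close to $\gamma_0$ are adapted.

*Step 2. The first variation.* Let $\Gamma(\tau,s)$ be an analytic family of adapted arcs. For $s$ near $s_0$, the vector $\partial_\tau\Gamma$ is tangent to $\Sigma$ and $\partial_s\Gamma\in K$. Hence $\omega(\partial_\tau\Gamma,\partial_s\Gamma)=0$ there, and by analyticity for all $s\in[0,1]$. Consequently

$$\partial_\tau\int_0^1\alpha(\partial_s\Gamma)\,ds=\alpha(\partial_\tau\Gamma)\Big|_{s=0}^{s=1}. \tag{10}$$

In other words, the map $\tau\mapsto e(\Gamma(\tau,\cdot))$ pulls $\beta$ back to zero.

*Step 3. Removing the arbitrary functions.* Split the coordinates as $y=(a,b)$, $a\in C^q$, and correspondingly $B=(B_a,B_b)$, so that $\delta=\det B_a$ is nonzero at $y_*$. Either block may be empty, with $\delta=1$ if $q=0$. Write $\gamma_0=(a_0,b_0)$. For $c\in C^{N-q}$ consider the holomorphic vector field

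$$Y_c=\big(-\operatorname{adj}(B_a)B_b\,c,\ \delta c\big)$$

on $P$. It satisfies $BY_c=0$. So it preserves $h$, and for real $c$ it lies in $K$ along $\Sigma$. Its time-one map $\Phi(y,c)$ is holomorphic for $y$ near any given compact subset of $P$ and $c$ small. The $b$-component satisfies $\partial_c\Phi_b(y,0)=\delta(y)\,\mathrm{Id}$.

The function $\mu(s)=s(s-1)\delta(\gamma_0(s))$ is not identically zero. Choose $1<\rho<\rho_1<2$ so that it has no zeros on $|s|=\rho$ or $|s|=\rho_1$. Let $d$ be the number of its zeros in $|s|<\rho_1$, with multiplicity. Let $\mathcal B$ be the real Banach space of functions continuous on $|s|\le\rho_1$, holomorphic inside, and real for real $s$. Let $\Pi$ be the space of real polynomials of degree less than $d$. By division with remainder, $(c,\pi)\mapsto\mu c-\pi$ is an isomorphism $\mathcal B\times\Pi\to\mathcal B$.

Consider the equation

$$\Phi_b\big(\gamma(s),\,s(s-1)c(s)\big)-b_0(s)-\pi(s)=0$$

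for $c\in\mathcal B^{N-q}$, $\pi\in\Pi^{N-q}$, with parameter $\gamma\in\mathcal B^N$. Its left side is a $C^1$ map into $\mathcal B^{N-q}$ near the solution $(\gamma_0,0,0)$. The derivative in $(c,\pi)$ there is the above isomorphism in each component. By the implicit function theorem, for $\gamma$ near $\gamma_0$ there is a solution $(c,\pi)$, and it tends to zero as $\gamma\to\gamma_0$.

For $\gamma\in E_1$ close to $\gamma_0$ put

$$\Gamma(\tau,s)=\Phi\big(\gamma(s),\,\tau s(s-1)c(s)\big),\qquad 0\le\tau\le1 .$$

For real $s$ near $s_0$ this moves $\gamma(s)$ a short way inside its fibre of $\kappa$. So all the arcs $\Gamma(\tau,\cdot)$ are adapted. Their ends do not move, and by (10) their integrals agree. Thus $\tilde\gamma=\Gamma(1,\cdot)$ is adapted, tends to $\gamma_0$ in $\mathcal B^N$ as $\gamma\to\gamma_0$, and satisfies

$$e(\tilde\gamma)=e(\gamma),\qquad \tilde\gamma=(\tilde a,\ b_0+\pi). \tag{11}$$

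*Step 4. A finite-dimensional family.* The identity $B(\tilde\gamma)\tilde\gamma'=0$ holds throughout $|s|<\rho_1$. On the circle $s=\rho e^{i\theta}$ it is a regular ordinary differential equation for $\tilde a$:

$$\frac{da}{d\theta}=-(B_a^{-1}B_b)(a,b)\,\frac{db}{d\theta},\qquad b=(b_0+\pi)(\rho e^{i\theta}).$$

Let $\lambda$ consist of $\pi$ and the initial value of $a$ at $\theta=0$. For $\lambda$ near $\lambda_0=(0,a_0(\rho))$, the solution exists on $[0,2\pi]$ and is analytic in $\lambda$. Let $A(\lambda,s)$, $|s|<\rho$, be its Cauchy integral over the circle. For real $\lambda$ and $s$ put

$$\Gamma_\lambda(s)=\big(\operatorname{Re}A(\lambda,s),\ b_0(s)+\pi(s)\big).$$

This is analytic in $(\lambda,s)$. By uniqueness and Cauchy's formula, $\Gamma_{\lambda_0}=\gamma_0$, and $\tilde\gamma=\Gamma_\lambda$ for $\lambda=(\pi,\tilde a(\rho))$.

In a small neighbourhood of $\lambda_0$, the arcs $\Gamma_\lambda|_{[0,1]}$ lie in $P_R$, and the first condition in (9) follows from the second. Hence the set $\Lambda$ of those $\lambda$ for which $\Gamma_\lambda$ is adapted is the common zero set of a family of analytic functions. By Lemma 1(a), Step 2 and Lemma 1(c), the set $\{e(\Gamma_\lambda):\lambda\in\Lambda\}$ is integral for $\beta$. By (11) it contains $e(\gamma)$ for all $\gamma\in E_1$ near $\gamma_0$. This proves (∗). ■

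## 4. SUFFICIENT CONDITIONS OF OPTIMALITY WITHOUT REGULAR SYNTHESIS

**DEFINITION 2** The problem (1), (2) is *tame* if the manifolds $M_i$ and the functions $g|_{M_i}$ are analytic, and each point of the set

$$\Xi=\{(x,u,f(x,u),f^0(x,u)):x\in\Omega,\ u\in U\}$$

has an open neighbourhood in which $\Xi$ is subanalytic. An extremal, taken with its multiplier, is *tame* if the graph of $t\mapsto(x(t),u(t),\psi(t))$ is a subanalytic subset of $R^{1+2n+r}$.

The condition on $\Xi$ holds if $U$ is subanalytic (for example a polyhedron, a ball, a finite set, or $R^r$) and $f,f^0$ are analytic near $\Omega\times U$. In that case every extremal with a *piecewise analytic* control is tame. By this we mean that $[t_0,t_1]$ splits into finitely many segments, inside each of which $u$ agrees with a function analytic on the closed segment. Indeed, $x$ and $\psi$ then solve analytic differential equations on these segments.

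We use two standard results.

*Rectilinearization* (Hironaka; see [3, Theorem 0.2]). Let $X$ be subanalytic in an open set $O\subset R^d$, and let $C\subset O$ be compact. There are finitely many analytic maps $\phi:R^d\to O$ and compact sets $L_\phi$ such that the sets $\phi(L_\phi)$ cover $C$ and each $\phi^{-1}(X)$ is a union of quadrants. A quadrant is defined by prescribing the sign $+$, $-$ or $0$ of each coordinate.

*Choice and Puiseux expansion* (see [7]). Bounded subanalytic sets are definable in the o-minimal structure $R_{\rm an}$, which has definable choice. If $w(t)$ is bounded and definable on one side of $t_*$, then for some integer $k\ge1$ the function $w(t_*\pm\sigma^k)$, with the corresponding sign, extends analytically to $\sigma=0$.

**THEOREM 2** *For a tame problem there exist a thin set $Q$ and countably many analytic submanifolds $S_j\subset R^n$, with analytic functions $Z_j:S_j\to R$, such that the following holds for every tame extremal with initial point $x$ and index $J$. If $\psi_0=0$, then $x\in Q$. If $\psi_0=-1$, then for some $j$*

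$$x\in S_j,\qquad J=Z_j(x),\qquad dZ_j(x)=-\psi(t_0)\ \text{ on }T_xS_j. \tag{12}$$

*Proof* Cover $\Xi$ by the interiors of countably many closed balls, each lying in an open set where $\Xi$ is subanalytic. Rectilinearize over each ball. For each resulting map $\phi$ and each quadrant in $\phi^{-1}(\Xi)$, restrict $\phi$ to the linear span $R^l$ of the quadrant. We obtain a countable list of analytic maps

$$w\mapsto\big(X(w),\Upsilon(w),F(w),F^0(w)\big),\qquad w\in R^l, \tag{13}$$

each sending an open orthant into $\Xi$. For each of them and each $\psi_0$, define on the space of pairs $(w,\psi)$

$$\alpha=\psi\,dX(w),\qquad \hat H=\psi_0F^0(w)+\psi F(w).$$

Take a tame extremal. The curve $(x,u,f,f^0)(t)$ stays in a compact subset of $\Xi$, hence in finitely many of the balls, and so is definable. By definable choice, after deleting finitely many moments it lifts on each remaining interval through one map (13) to a bounded definable curve $w(t)$ in the orthant. By Puiseux expansion and compactness, $[t_0,t_1]$ splits into finitely many segments with the following property. Each has an analytic parametrization $t(s)$, $0\le s\le1$, with $t'>0$ on $(0,1)$, such that $\gamma(s)=(w(t(s)),\psi(t(s)))$ extends analytically to $[0,1]$.

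We check (8). Fix a moment inside such a segment at which (1) and (3) hold, with values $x,u,\psi,w$. Then $\hat H(w,\psi)=0$. For $\bar w$ near $w$, continuity of $H_x$ gives

$$\hat H(\bar w,\psi)=H(\psi,x,\Upsilon(\bar w))+H_x(\psi,x,u)\,(X(\bar w)-x)+o(|\bar w-w|).$$

The first term on the right is nonpositive by (3). Since $\bar w$ ranges over a full neighbourhood of $w$, we get $d_w\hat H=H_x\,dX$. Therefore

$$d\alpha(\gamma',\cdot)=t'(s)\,(\dot\psi\,dX-d\psi\,\dot x)=-t'(s)\,d\hat H .$$

By continuity, (8) holds on all of $[0,1]$. Moreover, $H=0$ gives

$$\int_\gamma\alpha=-\psi_0\int f^0\,dt, \tag{14}$$

the second integral being taken over the segment.

Subdivide further and reparametrize the pieces affinely. Each piece then becomes a characteristic in a polydisc, with rational centre and radii, to which $\alpha$ and $\hat H$ extend holomorphically. Define the *type* of the subdivided extremal to consist of $\psi_0$, the index $i$ in (4), and the finite sequence of maps and polydiscs used. There are countably many types, so we may fix one.

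Let $E$ be the set of tuples $(e(\gamma_1),\dots,e(\gamma_k),x(t_1))$ coming from extremals of this type, with the last coordinate in the manifold $M_i$. Write $z_\nu$ for the last coordinate of $e(\gamma_\nu)$, and $\alpha_\nu^-$, $\alpha_\nu^+$ for the form $\psi\,dx$ at the beginning and the end of the $\nu$-th piece. By Lemma 1(c), $E$ is integral for each of the following forms:

- $dz_\nu-\alpha_\nu^++\alpha_\nu^-$, by Lemma 2;
- $\alpha_\nu^+-\alpha_{\nu+1}^-$, because the two pairs $(x,\psi)$ at a junction lie on the diagonal;
- $\alpha_k^+-\psi_0\,dg$, because this form vanishes on the manifold of terminal pairs $(x,\psi)$ defined by (4).

By Lemma 1(d), $E$ is integral for their sum $dz+\alpha_1^-$, where $z=\sum z_\nu-\psi_0g$. By (14), $z=-\psi_0J$ on $E$. Hence the set of triples

$$(x,\psi,z)=(x(t_0),\psi(t_0),-\psi_0J)$$

is integral for $dz+\psi\,dx$. When $\psi_0=0$ it is also integral for $dz$, and so for $\psi\,dx$.

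In either case take a covering by integral manifolds of the last form obtained. By Lemma 1(b), we may assume that each projects submersively, with connected fibres, onto a submanifold $S$ of the $x$-space. If $\psi_0=0$, the nonzero covector $\psi(t_0)$ annihilates $T_xS$, so $\dim S<n$. These manifolds make up $Q$. If $\psi_0=-1$, then $dz=-\psi\,dx$ shows that $z$ is constant on the fibres. Thus $z=Z(x)$ with $Z$ analytic on $S$, and (12) holds. ■

**THEOREM 3** *Let the problem be tame, and let every selected transfer be a normal tame extremal. Then every transfer satisfies*

$$W(x(t_0))\le J+D. \tag{15}$$

*The selection is optimal if and only if $D=0$ along every transfer. In particular, it is optimal if $W$ is continuous on $G$.*

Here $G$ need not be open, $M$ need not be closed, and the competing controls are merely measurable.

*Proof* Let $A_j$ be the set of points whose selected extremal satisfies (12) with index $j$. For $x\in A_j$ take $p=\psi(t_0)$. Since $A_j\subset S_j$ and $W=Z_j$ on $A_j$, (12) gives (5). For fixed $u\in U$, the inequality $H(\psi(t),x(t),u)\le0$ extends by continuity to $t=t_0$, and this is (6). So the $A_j$ are Bellman sets. They cover $G\setminus M$ by Theorem 2, and Theorem 1(i), (ii) applies. ■

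The next statement admits abnormal extremals. It also allows the problem to be tame on only a part of the state space.

**THEOREM 4** *Let $M$ be closed in $G$, and let the cost $W$ of a selection satisfy* (F1) *and* (F2). *Let $\Omega'\subset\Omega$ be an open set, possibly empty, on which the problem is tame. Suppose that each $x\in G\setminus M$ outside a thin set has one of the following properties:*

(a) *the transfer selected at $x$ is a tame extremal, normal or not, lying in $\Omega'$;*

(b) *$W$ is differentiable at $x$, and* (6) *holds with $p=-dW(x)$.*

*Then the selection is optimal if and only if* (F3) *holds.*

*Proof* Apply Theorem 2 in $\Omega'$. The points of kind (a) with $\psi_0=0$ form a thin set. Those with $\psi_0=-1$ are covered by countably many Bellman sets, as in the preceding proof. The points of kind (b) form one more Bellman set. Now use Theorem 1(iii). ■

Alternative (b) is the classical one. The proof in [5] derives it on the $n$-dimensional cells, so a regular synthesis satisfies the hypotheses of Theorem 4 with $\Omega'$ empty. The new content is alternative (a). For analytic problems and piecewise analytic controls, it deletes the cell conditions (A)–(D) from Theorems 6–8 of [5].

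**COROLLARY** *Consider a Lagrange, Mayer, or Bolza problem in which $U$ is subanalytic, $f$ and $f^0$ are analytic near $\Omega\times U$, and the $M_i$ and $g|_{M_i}$ are analytic. Let $G$ be open and $M$ closed in $G$. From each point of $G\setminus M$ choose, in any manner, an extremal with piecewise analytic control. If the resulting cost $W$ is continuous on $G$, then all the chosen extremals are optimal. Moreover, $W$ is analytic on an open dense subset of $G\setminus M$.*

*Proof* Optimality is Theorem 4 with $\Omega'=\Omega$. By Theorem 2, the open set $G\setminus M$ is covered by a thin set, which is meagre, and by the sets $\{x\in S_j\cap(G\setminus M):W(x)=Z_j(x)\}$ with $\dim S_j=n$. The latter sets are locally closed. By Baire's theorem, the union of their interiors is dense. ■

## 5. EXAMPLES

*Example 1* Consider time-optimal transfer to the origin for $\dot x^i=u^i$, $|u^i|\le1$, $i=1,2$. If $|x^1|\ge|x^2|$, take $u^1=-\operatorname{sign}x^1$ and any admissible piecewise analytic $u^2$ with integral $-x^2$ over the time $|x^1|$. This is a normal extremal with $\psi=(-\operatorname{sign}x^1,0)$. Proceed symmetrically if $|x^2|>|x^1|$. The trajectories can be chosen to depend discontinuously on the initial point everywhere off the diagonals, so the selection need not be regular in the sense of [5] or [17]. The Corollary applies to every choice, since $W=\max|x^i|$. Optimality is evident here; the example only compares the hypotheses.

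The estimate (15) is sharp. Take $\dot x=u$, $|u|\le1$, $f^0=1$, $g=0$, $M=\{0,1\}$, and $1/2<\theta<1$. Send the points $x\le\theta$ to $0$ and the others to $1$, at unit speed. For the direct transfer from $\theta$ to $1$ we have $W=\theta$, $J=1-\theta$ and $D=2\theta-1$.

The next two examples borrow Kupka's idea [11] of writing a prescribed value as a series of small critical values. It was carried over to smooth endpoint maps in [14].

*Example 2* We construct a problem with $C^\infty$ data and a *feedback* synthesis of normal extremals which has Lipschitz cost and is not optimal. In $R^3$ let

$$\dot\xi=v_+-v_-,\qquad\dot\eta=u_1,\qquad\dot\zeta=u_2,\qquad f^0=(v_++v_-)L(\xi,\eta),$$

with $0\le v_\pm\le1$, $|u_i|\le1$, $M=\{0\}$ and $g=0$.

Let $b\in C^\infty(R)$ be positive on $(0,1)$, zero elsewhere, and symmetric about $1/2$, with integral $1$. For $k\ge1$ put $r_k=e^{-\sqrt k}$, $l_k=r_k-r_{k+1}$, $a_k=\varepsilon2^{-k}$, and

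$$L(\xi,\eta)=\sum_{k\ge1}\frac{a_k}{l_k\,b(1/2)}\;b\Big(\frac{\xi-r_{k+1}}{l_k}\Big)\,b\Big(\frac12+\frac{\eta}{l_k}\Big).$$

Since $\sum a_kl_k^{-N}<\infty$ for every $N$, the function $L$ is $C^\infty$. Choose $\varepsilon>0$ so that $L\le1$. The function $L$ vanishes on the cross $|\eta|=|\xi|$, and motion in $\eta$ or $\zeta$ is free. So the optimal cost is zero everywhere.

Call the segment $r_{k+1}\le\xi<r_k$, $\eta=0$, the $k$-th *ridge*. On it $L_\eta=0$ and $\int L\,d\xi=a_k$. For $\zeta\ne0$ put $\xi_*(\zeta)=r_{k+1}$, where $k$ is the least index with $a_k<|\zeta|$. Put $\xi_*(0)=0$. At each point follow the first applicable rule, with unused controls equal to zero.

1. On a ridge, if the integral of $L$ over its remaining part is less than $|\zeta|$, take $v_+=1$ and $u_2=-L\operatorname{sign}\zeta$.
2. If $\zeta\ne0$ and $\xi=\xi_*(\zeta)$, move $\eta$ towards $0$ at unit speed.
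3. Off the cross, move $\eta$ at unit speed to the nearest point of the cross with the same $\xi$, going upwards if $\eta=0$.
4. On the cross, move along it with $|\dot\xi|=1$ towards the abscissa $\xi_*(\zeta)$, leaving the centre along $\eta=\xi>0$.

If $\zeta=0$, the origin is reached at no cost. Otherwise the trajectory runs over infinitely many ridges, and $|\zeta|$ decreases by exactly the cost paid. If $a_k<|\zeta|\le2a_k$ before the $k$-th ridge, then $0<|\zeta|\le a_k$ after it. So the indices eventually increase strictly. The $k$-th ridge and the three segments leading to the next one take time $O(r_k)$. Hence the origin is reached in finite time, and $W=|\zeta|$.

Take $\psi_0=-1$, with $\psi=(L,0,0)$ under rule 1 and $\psi=0$ otherwise. This function is Lipschitz, because after the initial moment rule 1 starts and stops only where $L=0$. The adjoint equation $\dot\psi=(v_++v_-)(L_\xi,L_\eta,0)$ holds, since $L_\eta=0$ on the ridges and $dL=0$ on the cross. Also

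$$H=v_+(\psi_1-L)-v_-(\psi_1+L)\le0,$$

with equality for the chosen control. So all the trajectories are normal extremals, and none with $\zeta\ne0$ is optimal.

Since $f$ and $f^0$ are linear in the control, slowing a trajectory down preserves its cost and its extremality. Each of the four pieces of stage $k$ has a parametrization by $[0,1]$ whose derivatives of each fixed positive order are $O(r_k)$. Traverse it in time $Ck^{-2}$, with $C$ large, using a fixed smooth change of parameter that is flat at both ends. Treat the finitely many initial pieces in the same way. The resulting control is $C^\infty$ on a compact time interval. Thus the Corollary is false with "$C^\infty$" in place of "analytic" for the data and the controls.

*Example 3* Finiteness of the number of pieces cannot be dropped, even for polynomial data. In $R^4$ consider the Mayer problem

$$\dot\xi=v+\zeta u_1,\qquad \dot\eta=p+\zeta u_2,\qquad\dot\zeta=u_3,\qquad\dot c=v\xi^2-q\eta,$$

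$$|p|,|q|\le v\le1,\quad |u_i|\le1,\qquad M=\{(1,0,0,c):c\ge0\},\quad g=c .$$

The manifolds $M_i$ are the open ray and its endpoint. Call a motion with $v=0$ *free*. It leaves $c$ unchanged. It can carry $(\xi,\eta)$ along any segment of length $l\le1$ in time $3\sqrt l$, starting and ending with $\zeta=0$.

From every point outside $M$ there is a transfer of cost zero with a step control. Bring $\zeta$ to $\pm1$ without crossing zero, and move freely to $(\xi,\eta)=(0,1)$. Stay there with $v=1$, $u_1=-\zeta$, $q=\pm1$ until $c=0$. Then move freely to $(1,0)$ and return $\zeta$ to zero. This transfer is optimal, and it is an extremal with $\psi_0=-1$, $\psi=0$. In particular $G=R^4$.

Now take $\psi_0=\psi_4=-1$, which satisfies (4) on the ray. Then

$$\max_UH=\big[\psi_1-\xi^2+|\psi_2|+|\eta|\big]^++|\zeta|(|\psi_1|+|\psi_2|)+|\psi_3|,$$

$$\dot\psi_1=2v\xi,\qquad\dot\psi_2=-q,\qquad\dot\psi_3=-u_1\psi_1-u_2\psi_2 .$$

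Every free motion in the region $|\eta|\le\xi^2$ satisfies (3) with $\psi_1=\psi_2=\psi_3=0$.

For $\rho=2^{-k}$, $k\ge1$, there is a further solution of (3). Start at $(\xi,\eta,\zeta)=(-\rho,\rho^2,0)$ with $\psi_1=\psi_2=\psi_3=0$. During the time $2\rho$ use

$$v=1,\qquad p=\operatorname{sign}\psi_2,\qquad q=\operatorname{sign}\eta,\qquad u_i=0 .$$

Then $\psi_1=\xi^2-\rho^2$, and $(\eta,\psi_2)$ runs around the square $|\eta|+|\psi_2|=\rho^2$ with period $4\rho^2$. So $H=\max_UH=0$. After exactly $2^{k-1}$ turns the arc ends at $(\rho,\rho^2,0)$, again with $\psi_1=\psi_2=\psi_3=0$. The increment of $c$ is

$$\int(\xi^2-|\eta|)\,dt=\tfrac23\rho^3-\rho^3=-\tfrac13\,8^{-k}.$$

Join the ends of this arc to $\xi=\eta=\zeta=0$ by free motions along vertical segments and the axis $\eta=0$. We obtain a loop of duration $O(2^{-k/2})$ which satisfies (3) and lowers $c$ by $8^{-k}/3$.

Let an initial point outside $M$ satisfy $|\eta|<\xi^2$, and let $0<c_*\le c$. Write $3(c-c_*)=\sum_{k\ge1}N_k8^{-k}$ with integers $N_k\ge0$, where $N_k\le7$ for $k\ge2$. Move freely to $\xi=\eta=\zeta=0$ and perform the $k$-th loop $N_k$ times for $k=1,2,\dots$. This takes finite time. Then move freely to $(1,0,0)$. During the first and last motions keep $|\eta|\le\xi^2$, and keep $\zeta\ne0$ except at their ends. The result is a normal extremal transfer of cost $c_*$. Its control is constant between switchings, and the switchings accumulate at one moment at most.

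Choose a continuous $\theta(\xi,\eta)\in[0,1]$, supported in $\{|\eta|<\xi^2\}$, with $\theta(1,0)=1$. Put $W=\theta(\xi,\eta)\max(c,0)$. Select the transfer of cost zero where $W=0$, and the extremal with $c_*=W$ elsewhere. The cost $W$ is continuous on $R^4$ and equals $g$ on $M$. Yet the selection fails to be optimal at every point outside $M$ where $W>0$.

Accumulation of switchings is a familiar feature of optimal controls [12]. This example shows that, once it is allowed, the Maximum Principle and continuity of the cost no longer suffice.
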